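\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\d}{\hspace{1pt}\mathrm{d}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cont}{^{\mathsf{c}}}
\newcommand{\indic}[1]{\mathbf{1}(#1)}
\newcommand{\step}[1]{\mathbf{1}_{[#1,\infty]}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Exact limits in $p$-variation for averages of counting processes and of rougher processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

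\begin{document}
\maketitle

\begin{abstract}
Let $F_n$ be the average of $n$ independent copies of a counting process $N$ with mean function $F$, and let $1<p<2$. We show that $n^{(p-1)/p}\|F_n-F\|_{[p]}$ has a finite almost sure limit if and only if $N(\infty)$ has a finite $p$th moment, and we identify the limit. For $p=2$ we find the exact normalization and the almost sure set of limit points. The limit theorems hold for general processes whose paths have bounded variation in the gauge $x^p(\log\log(1/x))^\alpha$ with $\alpha>p-1$. For $p<2$ this range of $\alpha$ is the best possible. The proofs rest on a moment inequality in the critical gauge $\alpha=p-1$. As an application, we obtain the exact $p$-variation error of two estimators of the mean function of censored recurrent events.
\end{abstract}

\section{Introduction}

Integration and product integration are smooth operations in the $p$-variation norm $\|\cdot\|_{[p]}$ when $p<2$ \cite{DN}. The error of an estimator built by these operations from an average $F_n$ with mean $F$ is therefore governed by $\|F_n-F\|_{[p]}$. For the empirical distribution function of a continuous law, Qian \cite{Qian}, sharpening work of Dudley \cite{Dudley}, showed that this distance is of order $n^{(1-p)/p}$ for $p<2$, and of order $(n^{-1}\log\log n)^{1/2}$ in probability for $p=2$. Overgaard \cite[Theorems 3 and 4]{Overgaard} extended the upper bound for $p<2$ to averages of a counting process $N$. His bound holds in mean if $\E N(\infty)^{p+\varepsilon}<\infty$, and almost surely if $N$ is bounded. He asked whether these two conditions are needed, and whether such results hold for general processes of bounded $p$-variation.

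This paper answers these questions and replaces the bounds by limits. For a counting process with unit jumps and a continuous mean function, the main result says that, for $1<p<2$,
\[
 n^{\frac{p-1}{p}}\|F_n-F\|_{[p]}\to(\kappa_pF(\infty))^{\frac1p}\quad\text{almost surely and in }L^p
\]
exactly when $\E N(\infty)^p<\infty$. The constant $\kappa_p$ depends on $p$ alone, so the dependence between the jumps of $N$ plays no part. To our knowledge, the existence of the limit is new even for empirical distribution functions. At $p=2$ the dependence does matter: the normalized error converges almost surely if and only if no increment of $N$ is overdispersed. We prove these results for processes that need not be monotone or of bounded variation. Bounded $p$-variation of the paths is not enough, and the missing regularity is a factor $(\log\log(1/x))^{p-1}$ in the gauge.

Some earlier results come close to parts of this work. Pisier and Xu \cite{PX} proved that, for $1<p<2$, a certain interpolation space has type $p$. That space contains the sequences of bounded $q$-variation for $q<p$ and embeds in those of bounded $p$-variation. The removal of $\varepsilon$ from the upper bound can thus be deduced from their theorem, and we do not claim it as new. Their space does not contain the classes with an iterated logarithm used here, and a type inequality does not identify a limit. For partial sums of real random variables, the upper bound for $p<2$ is due to Bretagnolle \cite{Bretagnolle}, and Lewko and Lewko \cite{LL2012,LL2015} obtained the weighted upper bound and the exact constant for $p=2$. We use the last of these results.

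\section{Main results}\label{sec:main}

All functions and sample paths are defined on $[0,\infty]$, vanish at $0$, are right-continuous with left limits, and are continuous at $\infty$. For a gauge $\Phi$ and an interval $J$, let
\[
 v_\Phi(f;J)=\sup\sum_j\Phi(|f(t_j)-f(t_{j-1})|),
\]
where the supremum is over finite increasing sequences in $J$. We omit $J$ when it is $[0,\infty]$. For $\Phi(x)=x^p$ we write $v_p$, and we put $\|f\|_{(p)}=v_p(f)^{1/p}$ and $\|f\|_{[p]}=\|f\|_{(p)}+\|f\|_\infty$. Note that $\|f\|_\infty\le\|f\|_{(p)}$. All these suprema can be taken over rational times, so they are measurable.

Fix $p\in(1,2]$. Let $L(x)=\log(e+\log^+x)$ and, for $\alpha\in[0,2]$, define
\[
 \Phi_\alpha(x)=x^pL(1/x)^\alpha,\qquad \|f\|_{p,\alpha}=\inf\{b>0:v_{\Phi_\alpha}(f/b)\le1\}.
\]
The function $\Phi_\alpha$ is continuous and strictly increasing, with $\Phi_\alpha(0)=0$ and $\Phi_\alpha(1)=1$. Since $L$ is increasing and $L(xy)\le L(x)L(y)$,
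\begin{equation}\label{eq:Phi}
 \Phi_\alpha(xy)\le\Phi_\alpha(x)\Phi_\alpha(y),\qquad \Phi_\alpha(x+y)\le2\Phi_\alpha(x)+2\Phi_\alpha(y).
\end{equation}
Hence $\|\cdot\|_{p,\alpha}$ satisfies the triangle inequality up to a constant factor. The letter $C$ denotes constants that depend only on the exponents involved. For $1\le q<p$ we have $\|f\|_{(p)}\le\|f\|_{p,\alpha}\le C\|f\|_{(q)}$. In particular, an increasing process $N$, such as a counting process, satisfies
\begin{equation}\label{eq:count}
 N(\infty)\le\|N\|_{p,\alpha}\le CN(\infty).
\end{equation}
For the critical exponent we write $\|f\|_*=\|f\|_{p,p-1}$ and $\tn X=(\E\|X\|_*^p)^{1/p}$.

Given a process $X$ with mean function $F$, let $F_n$ be the average of the first $n$ of a sequence of independent copies $X_1,X_2,\dots$, and put
\[
 S_n=S_n(X)=n(F_n-F),\qquad
 a_n=\begin{cases}n^{1/p},&p<2,\\ (2nL(n))^{1/2},&p=2.\end{cases}
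\]

We begin with a moment inequality. Its proof separates typical from exceptional increments, a method of Taylor \cite{Taylor} that was developed by Jain and Monrad \cite{JM} and by Basse-O'Connor and Weber \cite{BW}. Gauges with an iterated logarithm appear in those papers for the same reason as here. The additional step is the convexity argument in \eqref{eq:jensen}, which lets each summand be measured on its own scale.

\begin{theorem}\label{thm:ineq}
Let $p\in(1,2]$ and let $X_1,\dots,X_n$ be independent processes, not necessarily identically distributed, with $\tn{X_i}<\infty$. Then
\[
 \E v_p\Big(\sum_{i=1}^n(X_i-\E X_i)\Big)\le C\,\frac{a_n^p}{n}\sum_{i=1}^n\tn{X_i}^p .
\]
In particular, $\E\|S_n(X)\|_{[p]}^p\le Ca_n^p\tn X^p$ for all $n$.
\end{theorem}

\begin{proof}
By symmetrization, conditioning and scaling, it suffices to prove $\E v_p(Z)\le Ca_n^p/n$ for $Z=\sum_i\varepsilon_if_i$. Here the $\varepsilon_i$ are independent symmetric signs and the $f_i$ are deterministic, with $b_i=\|f_i\|_*>0$ and $\sum_ib_i^p=1$. Write $\Phi=\Phi_{p-1}$ and $u_i(t)=b_i^pv_\Phi(f_i/b_i;[0,t])$. Superadditivity of $v_\Phi$ gives
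\begin{equation}\label{eq:control}
 b_i^p\,\Phi\big(|f_i(t)-f_i(s)|/b_i\big)\le u_i(t)-u_i(s)\le b_i^p,\qquad s<t.
\end{equation}
By monotone convergence we may restrict time to a finite set $T$. At two times where $\sum_iu_i$ has the same value, all the $f_i$ and $u_i$ agree. We may therefore relabel the times so that $T\subseteq[0,1]$ and $\sum_iu_i(t)=t$ on $T$.

\emph{One increment.} Let $J$ be a closed interval of length $h$ that contains at least two points of $T$. For $s<t$ in $T\cap J$, put $\delta_i=\delta_i(s,t)=(u_i(t)-u_i(s))/h$. Let $w_i(J)$ be the value of $\delta_i$ for the first and last points of $T\cap J$, so that $\sum_iw_i(J)\le1$. Define
\[
 r_i=\frac{h^{1/p}}{b_i},\qquad
 \theta(r)=\begin{cases}1/L(1/r),&r\le1,\\ r^{p-2},&r>1,\end{cases}\qquad
 \sigma^2=\sum_iw_i(J)\theta(r_i).
\]
Both $\theta$ and $\sigma$ take values in $(0,1]$. We claim that $x_i=h^{-1/p}|f_i(t)-f_i(s)|$ satisfies
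\begin{equation}\label{eq:either}
 x_i\le\delta_i\quad\text{or}\quad x_i^2\le\delta_i\theta(r_i).
\end{equation}
We may assume $x_i>0$. By \eqref{eq:control}, $x_i^pL(1/(r_ix_i))^{p-1}\le\delta_i\le1$ and $r_ix_i\le1$. If $r_i>1$, then $x_i^2\le x_i^pr_i^{p-2}\le\delta_i\theta(r_i)$. If $r_i\le1$, then $x_i\le1$ gives $x_i^p\le\delta_i\theta(r_i)^{p-1}$. This implies the first alternative when $x_i\ge\theta(r_i)$ and the second when $x_i<\theta(r_i)$.

Let $\varrho(s,t)=\frac12\sum_i\delta_i(s,t)(1+\theta(r_i)/\sigma^2)$. This is a positive, additive function of intervals, bounded by $1$. Bound the terms of the first kind in \eqref{eq:either} by their absolute values and apply Hoeffding's inequality to the others. For $y\ge0$ this gives
\begin{equation}\label{eq:incr}
 \P\Big(h^{-1/p}|Z(t)-Z(s)|>2\varrho(s,t)+y\sigma\sqrt{2\varrho(s,t)}\Big)\le2e^{-y^2/2}.
\end{equation}

\emph{One interval.} Let $M_J=h^{-1/p}\max_{s,t\in T\cap J}|Z(t)-Z(s)|$. Embed $T\cap J$ in $[0,1]$, in increasing order, so that distances are given by $\varrho$. Divide $[0,1]$ into $2^l$ equal parts, and let $t^{(l)}$ be the first point of $T\cap J$ in the same part as $t$. Then $t^{(0)}$ does not depend on $t$, and $t^{(l)}=t$ for large $l$. For $l\ge1$ there are at most $2^l$ pairs $(t^{(l-1)},t^{(l)})$, each at distance at most $2^{1-l}$. Apply \eqref{eq:incr} to these pairs with $y+2\sqrt l$ in place of $y$, and sum over $l$. As $\sum_{l\ge1}2^{l+1}e^{-2l}<1$, we obtain
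\[
 \P\big(M_J>B(1+\sigma y)\big)\le e^{-y^2/2}
\]
for an absolute constant $B\ge1$. Thus $\P(M_J>z)\le\exp(-z^2/(8B^2\sigma^2))$ for $z\ge2B$.

Let $A\ge2$ and $\lambda=B\sqrt{8A}$. Integrating the tail bound gives the first inequality in
\begin{equation}\label{eq:jensen}
 \E\big(M_J^2\indic{M_J>\lambda}\big)\le2\lambda^2e^{-A/\sigma^2}\le2\lambda^2\sum_iw_i(J)e^{-A/\theta(r_i)}.
\end{equation}
The second is Jensen's inequality, since $u\mapsto e^{-A/u}$ is convex on $[0,1]$ and vanishes at $0$.

\emph{All intervals.} Consider $J_{kj}=[j2^{-k},(j+2)2^{-k}]$ for $k\ge0$ and $0\le j<2^k$, leaving out those with fewer than two points of $T$. If $s<t$ in $T$ and $2^{-k-1}<t-s\le2^{-k}$, then $[s,t]$ lies in some $J=J_{kj}$, and $|J|<4(t-s)$. If $M_J\le\lambda$, then $|Z(t)-Z(s)|^p\le4\lambda^2(t-s)$. At most three intervals of a partition are assigned to the same $J$. Hence
\[
 v_p(Z;T)\le4\lambda^2+3\sum_{k,j}|J_{kj}|\,M_{J_{kj}}^2\indic{M_{J_{kj}}>\lambda}.
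\]
For each $k$, summing over even and odd $j$ separately gives $\sum_j|J_{kj}|w_i(J_{kj})\le2b_i^p$. With $r_{ik}=2^{(1-k)/p}/b_i$, it follows from \eqref{eq:jensen} that
\[
 \E v_p(Z;T)\le4\lambda^2+12\lambda^2\sum_ib_i^p\sum_{k\ge0}e^{-A/\theta(r_{ik})}.
\]
For fixed $i$ the $r_{ik}$ form a geometric sequence. The terms with $r_{ik}\le1$ are at most $(e+\log(1/r_{ik}))^{-2}$, so their sum over $k$ is at most $C$. If $p<2$, take $A=2$. The other terms are then $\exp(-2r_{ik}^{2-p})$, and their sum is also at most $C$. If $p=2$, take $A=2L(n)$. The other terms then equal $(e+\log n)^{-2}$, and there are at most $2+\log_2b_i^{-2}$ of them. Since $\sum_ib_i^2\log_2b_i^{-2}\le\log_2n$, the double sum is again at most $C$. In both cases $\E v_p(Z;T)\le CA\le Ca_n^p/n$.
\end{proof}

The corresponding almost sure bound needs no further assumption. Its proof uses standard truncation arguments and is given in Appendix~\ref{app:as}.

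\begin{prop}\label{prop:as}
Let $p\in(1,2]$ and $\tn X<\infty$. Then $\limsup_n\|S_n\|_{[p]}/a_n\le C\tn X$ almost surely.
\end{prop}

We now construct the limiting constant. Let $\rho$ be a measure on $\R\setminus\{0\}$ with $\int|x|^p\rho(\d x)<\infty$. Let $Y_\rho$ be the L\'evy process on $[0,\infty)$ with mean zero, L\'evy measure $\rho$ and no Gaussian part. Define $\gamma_2(\rho)=\int x^2\rho(\d x)$ and, for $p<2$,
\[
 \gamma_p(\rho)=\lim_{t\to\infty}\frac{\E v_p(Y_\rho;[0,t])}{t}=\sup_{t>0}\frac{\E v_p(Y_\rho;[0,t])}{t}.
\]
The limit exists and equals the supremum by superadditivity. Clearly $\gamma_p(c\rho)=c\gamma_p(\rho)$ for $c\ge0$, and
\begin{equation}\label{eq:gamma}
 \int|x|^p\rho(\d x)\le\gamma_p(\rho)\le C\int|x|^p\rho(\d x).
\end{equation}
The lower bound comes from the jumps of $Y_\rho$. The upper bound is due to Bretagnolle \cite{Bretagnolle}. It also follows by applying Theorem~\ref{thm:ineq} to the processes $(Y_\rho(t_i)-Y_\rho(t_{i-1}))\step{t_i}$ on finer and finer grids, since $\E|Y_\rho(t)|^p\le Ct\int|x|^p\rho(\d x)$ by the Burkholder--Davis--Gundy inequality. We write $\kappa_p$ for $\gamma_p(\rho)$ when $\rho$ is the unit mass at $1$, that is, when $Y_\rho$ is a compensated standard Poisson process.

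Suppose that $\rho$ and $\rho'$ are the marginals of a measure $\tilde\rho$ on $\R^2\setminus\{0\}$, with any mass at $0$ discarded. Realize $Y_\rho$ and $Y_{\rho'}$ as the coordinates of a process with L\'evy measure $\tilde\rho$. Minkowski's inequality and \eqref{eq:gamma} give
\begin{equation}\label{eq:gammalip}
 \big|\gamma_p(\rho)^{1/p}-\gamma_p(\rho')^{1/p}\big|^p\le C\int|x-x'|^p\,\tilde\rho(\d x,\d x').
\end{equation}
In particular, $\gamma_p$ is continuous on the measures carried by a given finite set, and $\gamma_p(\rho)$ is the limit of its values at finer and finer roundings of $\rho$ towards zero. So $\gamma_p$ is measurable.

Let $X$ be a process with $\E v_p(X)<\infty$. Its set of fixed jump times, $D=\{t:\P(\Delta X(t)\ne0)>0\}$, is countable. The \emph{jump measure} $\nu$ of $X$ is the mean measure of the points $(t,\Delta X(t))$ with $t\notin D$ and $\Delta X(t)\ne0$. The measure
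\[
 m(B)=\E\sum_{t\in B\setminus D}|\Delta X(t)|^p
\]
is finite and has no atoms. Disintegrate $\nu(\d t,\d x)=m(\d t)\nu_t(\d x)$ and put
\begin{equation}\label{eq:V}
 V_p(X)=\int\gamma_p(\nu_t)\,m(\d t).
\end{equation}
By homogeneity of $\gamma_p$, disintegrating $\nu$ with respect to another measure gives the same value. By \eqref{eq:gamma}, $V_p(X)$ lies between the total mass of $m$ and $C$ times that mass, and $V_2(X)$ equals the total mass. For two processes on the same probability space,
\begin{equation}\label{eq:Vlip}
 \big|V_p(X)^{1/p}-V_p(X')^{1/p}\big|\le C\big(\E v_p(X-X')\big)^{1/p}\le C\tn{X-X'}.
\end{equation}
To see this, disintegrate the jump measure of the pair $(X,X')$ with respect to $m+m'$, apply \eqref{eq:gammalip} at each $t$, and use Minkowski's inequality in $L^p(m+m')$.

\begin{prop}\label{prop:levy}
Let $p\in(1,2]$ and let $\rho$ be a finite measure with finite support. Then $v_p(Y_\rho;[0,n])/a_n^p\to\gamma_p(\rho)$ in probability.
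\end{prop}

\begin{proof}
Let $p<2$. Cut $[0,n]$ into blocks of a large fixed length. Superadditivity and the strong law show that the lower limit of $v_p(Y_\rho;[0,n])/n$ is at least $\gamma_p(\rho)$ almost surely. These variables are non-negative and have mean at most $\gamma_p(\rho)$, so they converge to $\gamma_p(\rho)$ in $L^1$.

Let $p=2$. Theorem~1 of \cite{LL2015} concerns a random walk whose steps have mean zero, variance $s^2$ and a finite moment of some order above $2$. It states that the $2$-variation of the first $n$ steps is almost surely asymptotic to $2s^2n\log\log n$. This applies to $Y_\rho(\lfloor\cdot\rfloor)$ with $s^2=\gamma_2(\rho)$. The difference $R=Y_\rho-Y_\rho(\lfloor\cdot\rfloor)$ vanishes at the integers. Hence $v_2(R;[0,n])\le2\sum_{k\le n}v_1(R;[k-1,k])^2$, which has mean $O(n)=o(a_n^2)$.
\end{proof}

We pass from L\'evy processes to general processes through the following class. Call $X$ \emph{elementary} if, for some deterministic $0=t_0<\dots<t_k=\infty$, almost surely
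\begin{equation}\label{eq:elem}
 X=G+\sum_{j=1}^kH_j,\qquad G=\sum_{j=1}^{k-1}\eta_j\step{t_j},\qquad H_j=\xi_j\step{\tau_j}.
\end{equation}
Here the $\eta_j$ are bounded, each $\xi_j$ takes finitely many values, $\tau_j\in(t_{j-1},t_j)$, and $H_j$ has no fixed jump times. No independence is assumed, and $\xi_j$ may vanish. A representation of this form then exists for every finer partition. The next lemma is proved in Appendix~\ref{app:approx}.

\begin{lemma}\label{lem:approx}
If $\E\|X\|_{p,\alpha}^p<\infty$ for some $\alpha>p-1$, there are elementary processes $X^l$, each a measurable function of $X$, with $\tn{X-X^l}\to0$.
\end{lemma}

We can now state the main theorem. By \eqref{eq:count}, its assumption for a counting process is just $\E N(\infty)^p<\infty$.

\begin{theorem}\label{thm:limit}
Let $p\in(1,2]$ and suppose that $\E\|X\|_{p,\alpha}^p<\infty$ for some $\alpha>p-1$. Then
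\begin{equation}\label{eq:limit}
 \frac{\|S_n\|_{(p)}}{a_n}\to V_p(X)^{1/p}\quad\text{and}\quad\frac{\|S_n\|_\infty}{a_n}\to0\quad\text{in }L^p.
\end{equation}
If $p<2$, both limits also hold almost surely, and so
\[
 n^{\frac{p-1}{p}}\|F_n-F\|_{[p]}\to V_p(X)^{\frac1p}\quad\text{almost surely and in }L^p .
\]
\end{theorem}

\begin{proof}
Call a process \emph{regular} if it satisfies \eqref{eq:limit}. This is a property of its law. By Theorem~\ref{thm:ineq} and \eqref{eq:Vlip}, a limit in $\tn\cdot$ of regular processes is regular. By Lemma~\ref{lem:approx}, \eqref{eq:limit} will follow once we show that elementary processes are regular.

An elementary process is a finite sum of terms $\xi\step\tau$ with bounded $\xi$. For one such term, symmetrize, condition on the pairs $(\xi_i,\tau_i)$, order the $\tau_i$ and apply Doob's inequality. This shows that, for every elementary process,
\begin{equation}\label{eq:sup}
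 \E\|S_n\|_\infty^2=O(n)=o(a_n^2).
\end{equation}
The total variation of such a process is bounded by a constant, so the Efron--Stein inequality \cite{BLM} gives $\Var\|S_n\|_{(p)}=O(n)$. It is therefore enough to prove the first limit in \eqref{eq:limit} in probability. We do this in three steps.

First, let $H=\xi\step\tau$ have no fixed jump times, with $\xi$ taking finitely many values. Suppose that its jump measure is a product $Q\otimes\rho$, where $Q$ is a probability measure without atoms. Then $V_p(H)=\gamma_p(\rho)$. Let $P_n$ be an independent Poisson variable with mean $n$. The sum of the first $P_n$ copies of $H$, minus $n\E H$, has the law of $t\mapsto Y_\rho(nQ((0,t]))$. The time change maps $[0,\infty]$ onto $[0,n]$, so the $p$-variation of this process has the law of $v_p(Y_\rho;[0,n])$. The process differs from $S_n(H)$ in $\|\cdot\|_{(p)}$ by at most a constant times $|P_n-n|=O_{\P}(\sqrt n)$. By Proposition~\ref{prop:levy}, $H$ is regular.

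Second, a process of the form \eqref{eq:elem} is regular if every $H_j$ is. Indeed, $\|S_n(G)\|_{(p)}=O_{\P}(\sqrt n)$ and $V_p(X)=\sum_jV_p(H_j)$. In any partition, fewer than $k$ intervals have some $t_j$ as an interior point. Hence
\[
 0\le v_p(f)-\sum_{j=1}^kv_p(f;[t_{j-1},t_j])\le k(2\|f\|_\infty)^p.
\]
For $f=S_n(X-G)$ the $j$th term of the sum is $v_p(S_n(H_j))$, and the right side is $o_{\P}(a_n^p)$ by \eqref{eq:sup}.

Third, let $H=\xi\step\tau$ be as in the first step, but with an arbitrary jump measure. We may assume $\P(\xi\ne0)>0$. The law $Q$ of $\tau$ given $\xi\ne0$ has no atoms. By redrawing $\tau$ on $\{\xi=0\}$ we may take $Q$ to be the law of $\tau$. Put $g_x(t)=\P(\xi=x\mid\tau=t)$. Let $g_x^l$ be obtained by averaging $g_x$, with respect to $Q$, over the cells of the partition
\begin{equation}\label{eq:grid}
 \pi_l=\{j2^{-l}:0\le j\le l2^l\}\cup\{\infty\}.
\end{equation}
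By martingale convergence, the laws $Q(\d t)g_x^l(t)$ tend to the law of $(\tau,\xi)$ in total variation. So there are pairs $(\tau^l,\xi^l)$ with these laws such that $H^l=\xi^l\step{\tau^l}$ satisfies $\P(H^l\ne H)\to0$, and hence $\tn{H-H^l}\to0$. The part of $H^l$ that jumps in a given cell of $\pi_l$ has a product jump measure. By the first two steps $H^l$ is regular, and therefore so is $H$. The second step now shows that all elementary processes are regular.

Finally, let $p<2$. If $X$ is elementary, the bounded differences inequality \cite{BLM} and the Borel--Cantelli lemma show that $\|S_n\|_{(p)}$ and $\|S_n\|_\infty$ differ from their means by $O(\sqrt{n\log n})=o(a_n)$ almost surely. So both limits hold almost surely. For general $X$, apply Proposition~\ref{prop:as} to $X-X^l$, with $X^l$ from Lemma~\ref{lem:approx}, and use \eqref{eq:Vlip}.
\end{proof}

When $p=2$, the increment over a fixed interval is of order $a_n$ infinitely often, and it competes with the variation on small scales. Write $X(B)=X(t)-X(s)$ for $B=(s,t]$, and define
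\begin{equation}\label{eq:Vbar}
 \overline V(X)=\sup\Big\{\Var\Big(\sum_ic_iX(B_i)\Big)+m\Big((0,\infty]\setminus\bigcup_iB_i\Big)\Big\}.
\end{equation}
The supremum is over finite, possibly empty, families of disjoint intervals $B_i$ of this form and over coefficients with $\sum_ic_i^2\le1$.

\begin{theorem}\label{thm:two}
Let $p=2$ and suppose that $\E\|X\|_{2,\alpha}^2<\infty$ for some $\alpha>1$. Almost surely, the set of limit points of
\[
 \frac{n\,v_2(F_n-F)}{2\log\log n}
\]
is the interval $[V_2(X),\overline V(X)]$. The sequence converges almost surely if and only if $\Var X(B)\le m(B)$ for every interval $B=(s,t]$.
\end{theorem}

\begin{proof}
Put $Z_n=S_n/a_n$. We first show that, almost surely,
\begin{equation}\label{eq:twoclaim}
 \liminf_n\|Z_n\|_{(2)}\ge V_2(X)^{1/2},\qquad\limsup_n\|Z_n\|_{(2)}=\overline V(X)^{1/2}.
\end{equation}
The map $X\mapsto\overline V(X)^{1/2}$ is a supremum of seminorms, and $\overline V(X)\le2\E v_2(X)$. By \eqref{eq:Vlip}, Proposition~\ref{prop:as} and Lemma~\ref{lem:approx}, we may therefore assume that $X$ is elementary, say for a partition with $k_0$ cells.

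Given $\delta>0$, refine the partition so that the cells $I_j=[t_{j-1},t_j)$, $1\le j\le k$, satisfy $\E\xi_j^2=m(I_j)\le\delta^2/k_0$. At most $k_0$ of the $\xi_j$ are nonzero. For $\J\subseteq\{1,\dots,k\}$ put $m_\J=\sum_{j\in\J}m(I_j)$ and
\[
 \|f\|_\J^2=\sum_{j\in\J}v_2(f;I_j),\qquad\|f\|_\circ^2=\sum_{j=1}^k\sup_{s,t\in I_j}|f(t)-f(s)|^2.
\]
Each of these seminorms is a countable supremum of functionals $|\phi|$, where $\phi=\sum_jc_j\phi_j$, $\sum_jc_j^2\le1$, and $\phi_j$ is a linear combination of increments with $\phi_j(f)^2\le v_2(f;I_j)$. By the Cauchy--Schwarz inequality,
\[
 \E\phi(X)^2\le\E\Big(\sum_j|c_j\xi_j|\Big)^2\le k_0\sum_jc_j^2\E\xi_j^2\le\delta^2.
\]
Theorem~\ref{thm:limit}, applied to each $H_j$, gives $\E\|Z_n\|_\J\to m_\J^{1/2}$, and \eqref{eq:sup} gives $\E\|Z_n\|_\circ\to0$. By Lemma~\ref{lem:conc} in Appendix~\ref{app:as}, almost surely and for every $\J$,
\begin{equation}\label{eq:cells}
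 \limsup_n\big|\|Z_n\|_\J-m_\J^{1/2}\big|\le C\delta,\qquad\limsup_n\|Z_n\|_\circ\le C\delta,
\end{equation}
with an absolute constant $C$. Taking all the cells and letting $\delta\to0$ proves the first part of \eqref{eq:twoclaim}.

For a fixed finite family of intervals $B_i$, the law of the iterated logarithm in finite dimensions states that, almost surely,
\begin{equation}\label{eq:lil}
 \limsup_n\sum_iZ_n(B_i)^2=\max_{\sum c_i^2\le1}\Var\Big(\sum_ic_iX(B_i)\Big).
\end{equation}
Given a family as in \eqref{eq:Vbar}, include its endpoints in the partition. Let $\J$ index the cells whose interiors miss $\bigcup_iB_i$. Then $v_2(Z_n)\ge\sum_iZ_n(B_i)^2+\|Z_n\|_\J^2$. Use \eqref{eq:cells} and \eqref{eq:lil}, let $\delta\to0$, and take a sequence of families approaching the supremum. This gives $\limsup_nv_2(Z_n)\ge\overline V(X)$.

For the reverse inequality, consider a finite increasing sequence in $[0,\infty)$, and let $\J=\{j_1<\dots<j_l\}$ index the cells it visits. For $i<l$, let $B_i^\J=[t_{j_i},t_{j_{i+1}-1}]$, which may be a single point, and write $f(B_i^\J)=f(t_{j_{i+1}-1})-f(t_{j_i}-)$. The increments within cells contribute at most $\|f\|_\J^2$ to the sum of squares. The increment from $I_{j_i}$ to $I_{j_{i+1}}$ differs from $f(B_i^\J)$ by at most the sum of the oscillations of $f$ on these two cells. By Minkowski's inequality,
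\[
 \|f\|_{(2)}\le\max_\J\Big(\|f\|_\J^2+\sum_if(B_i^\J)^2\Big)^{1/2}+2\|f\|_\circ.
\]
The intervals $B_i^\J$ are disjoint and closed, so they are decreasing limits of disjoint intervals of the form $(s,t]$. Since $X$ is bounded and $m$ has no atoms, $m_\J+\Var(\sum_ic_iX(B_i^\J))\le\overline V(X)$ whenever $\sum_ic_i^2\le1$. There are finitely many $\J$, so \eqref{eq:cells} and \eqref{eq:lil} give $\limsup_n\|Z_n\|_{(2)}\le\overline V(X)^{1/2}+3C\delta$. This proves \eqref{eq:twoclaim}.

Return to general $X$. By Theorem~\ref{thm:limit}, a subsequence of $\|Z_n\|_{(2)}$ converges almost surely to $V_2(X)^{1/2}$, so this is the lower limit. Also $\|Z_{n+1}\|_{(2)}-\|Z_n\|_{(2)}\to0$ almost surely, because the sequence is bounded, $a_{n+1}/a_n\to1$ and $\|X_n\|_{(2)}=o(\sqrt n)$. Hence every value between the lower and upper limits is a limit point. As $L(n)\sim\log\log n$, the first assertion follows.

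If $\Var X(B)\le m(B)$ for all $B$, then
\[
 \Var\Big(\sum_ic_iX(B_i)\Big)\le\sum_i\Var X(B_i)\le m\Big(\bigcup_iB_i\Big),
\]
and so $\overline V(X)=V_2(X)$. Otherwise a single interval in \eqref{eq:Vbar} shows that $\overline V(X)>V_2(X)$.
\end{proof}

The last result of this section concerns the necessity of the assumptions.

\begin{theorem}\label{thm:sharp}
Let $p\in(1,2]$.
\begin{enumerate}[label=(\alph*)]
\item If $N$ is a counting process with $\E N(\infty)<\infty$ and $\E N(\infty)^p=\infty$, then $\limsup_n\|S_n\|_{(p)}/a_n=\infty$ almost surely.
\item Let $p<2$. Every law on $\N_0$ with finite mean and infinite $p$th moment is the law of $N(\infty)$ for a counting process such that $\|S_n\|_{(p)}/a_n\to\infty$ almost surely.
\item For each $\alpha\in[0,p-1]$ there is a continuous process $X$, with $\|X\|_{p,\alpha}$ bounded by a constant, such that $\liminf_nn^{\alpha/p}\|F_n-F\|_{(p)}>0$ almost surely.
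\end{enumerate}
\end{theorem}

Part (c) with $\alpha=0$ shows that even the law of large numbers in $p$-variation can fail for a process whose $p$-variation is bounded by a constant. Part (c) also shows that the exponent $p-1$ in Theorem~\ref{thm:ineq} cannot be lowered. Since $V_p(X)=0$ for continuous $X$, it further shows that Theorem~\ref{thm:limit} fails at $\alpha=p-1$ when $p<2$.

\begin{proof}
For (a), use $\|S_n\|_{(p)}\ge|S_n(\infty)|$. If $p<2$, the Borel--Cantelli lemma gives $\limsup_nN_n(\infty)/n^{1/p}=\infty$ almost surely, and the claim follows. If $p=2$, the claim is Strassen's converse to the law of the iterated logarithm \cite{Strassen}.

For (b), let $N=\xi\step\tau$, where $\xi$ has the given law and $\tau$ is independent of $\xi$ and uniform on $(0,1)$. Then $F$ is continuous and the $\tau_i$ are distinct, so $v_p(S_n)/n\ge n^{-1}\sum_{i\le n}\xi_i^p\to\infty$.

For (c), take independent symmetric signs $\varepsilon_k$ and put
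\[
 X(t)=\sum_{k\ge1}\varepsilon_k\beta_k\sin\big(2\pi2^k(t\wedge1)\big),\qquad\beta_k=2^{-k/p}L(2^k)^{-\alpha/p}.
\]
Then $F=0$. For $0<h\le1$, split the following sum at $2^k=1/h$ and use $p>1$:
\[
 |X(t+h)-X(t)|\le\sum_k\beta_k\min(2,2\pi2^kh)\le Ch^{1/p}L(1/h)^{-\alpha/p}.
\]
Hence $\Phi_\alpha(|X(t+h)-X(t)|)\le Ch$, and $\|X\|_{p,\alpha}\le C$ by \eqref{eq:Phi}.

For a continuous $f$ and $K\in\N$, the integral $\int_0^1f(t)\sin(2\pi Kt)\d t$ equals
\[
 \int_0^{1/(2K)}\sin(2\pi Ku)\sum_{j=0}^{K-1}\Big(f\big(u+\tfrac jK\big)-f\big(u+\tfrac{2j+1}{2K}\big)\Big)\d u.
\]
By H\"older's inequality, its absolute value is at most $\frac12K^{-1/p}\|f\|_{(p)}$. Let $\varepsilon_{ik}$ be the signs of the $i$th copy of $X$. Taking $f=S_n$ and $K=2^k$ gives
\[
 \|S_n\|_{(p)}\ge L(2^k)^{-\alpha/p}\Big|\sum_{i=1}^n\varepsilon_{ik}\Big|\quad\text{for all }k.
\]
The probability that no $k\le4^n$ has $\varepsilon_{1k}=\dots=\varepsilon_{nk}=1$ is $(1-2^{-n})^{4^n}\le\exp(-2^n)$. For $k\le4^n$ we have $L(2^k)\le Cn$. Thus, almost surely, $\|S_n\|_{(p)}\ge n^{1-\alpha/p}/C$ for all large $n$.
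\end{proof}

\section{Application to recurrent events}

In this section $N$ counts the events of one individual, and all its jumps have size one. The continuous part of an increasing function $F$ is denoted by $F\cont$.

\begin{example}
Suppose that $N$ is fully observed. Its fixed jump times are the jump times of $F$, and its jump measure is the product of $F\cont(\d t)$ and the unit mass at $1$. Hence $V_p(N)=\kappa_pF\cont(\infty)$. For $1<p<2$, Theorems~\ref{thm:limit} and~\ref{thm:sharp} show that
\[
 n^{p-1}v_p(F_n-F)\to\kappa_pF\cont(\infty)\quad\text{almost surely}
\]
if and only if $\E N(\infty)^p<\infty$. The same limit holds for $p=1$ with $\kappa_1=2$. In that case the measures $\d F_n$ and $\d F$ are mutually singular outside $D$, and the strong law in $\ell^1$ applies on $D$.

Now let $p=2$, let $\E N(\infty)^2<\infty$ and let $F$ be continuous. Then $nv_2(F_n-F)/(2\log\log n)\to F(\infty)$ in $L^1$. By Theorem~\ref{thm:two}, the convergence is almost sure exactly when $\Var N(B)\le\E N(B)$ for all intervals $B$. This condition holds when $N$ has a single jump. The empirical process of a continuous law therefore satisfies
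\[
 v_2\big(\sqrt n(F_n-F)\big)\sim2\log\log n\quad\text{almost surely}.
\]
The condition fails in a frailty model. Suppose that, given a variable $W$ with mean $1$ and variance $s^2>0$, $N$ is a Poisson process with mean function $WF\ne0$. Then
\[
 \Var\Big(\sum_ic_iN(B_i)\Big)=\sum_ic_i^2F(B_i)+s^2\Big(\sum_ic_iF(B_i)\Big)^2.
\]
The supremum in \eqref{eq:Vbar} is attained by the single interval $(0,\infty]$, and the set of limit points is $[\E N(\infty),\Var N(\infty)]$.
\end{example}

\begin{example}
Write $\mu$ for the mean function of $N$, and let $U$ be an independent censoring time with $K(s)=\P(U\ge s)$. One observes $\tilde N=N(\cdot\wedge U)$ and estimates $\mu$ by
\[
 \hat\mu_n(s)=\frac1n\sum_{i=1}^n\int_0^s\frac{\tilde N_i(\d u)}{\hat K_n(u)}.
\]
If $U$ is observed, $\hat K_n$ is the empirical version of $K$. If $U$ is itself censored by a terminal event at time $T$, with $U$ independent of $(N,T)$, then $\hat K_n$ is the left-continuous Kaplan--Meier estimator. Fix $t$ with $K(t)>0$ and, in the second case, $\P(T>t)>0$. We stop $N$ at $t$ and take norms over $[0,t]$.

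Overgaard \cite[Examples 6 and 7]{Overgaard} expresses both estimators as functionals of the averages of $\tilde N$ and of one or two counting processes bounded by $1$. He shows that, for $p<2$, these functionals are Fr\'echet differentiable of every order in $p$-variation near the true means. Their influence functions have mean zero and are of the form
\[
 \dot\mu(s)=\int_0^s\frac{\tilde N(\d u)}{K(u)}-\int_0^sW(u)\,\mu(\d u),
\]
where $W$ is a random function bounded by a constant on $[0,t]$.

Let $1<p<2$ and $\E N(t)^p<\infty$. Taylor's formula and Proposition~\ref{prop:as} give
\[
 \Big\|\hat\mu_n-\mu-\frac1n\sum_{i=1}^n\dot\mu_i\Big\|_{[p]}=O\big(n^{2(1-p)/p}\big)\quad\text{almost surely}.
\]
The total variation of $\dot\mu$ has a finite $p$th moment, so Theorem~\ref{thm:limit} applies to $\dot\mu$. Away from the jump times of $\mu$, this process has jumps of size $1/K(s)$ with intensity $K(s)\mu\cont(\d s)$. Hence
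\[
 n^{p-1}v_p(\hat\mu_n-\mu;[0,t])\to\kappa_p\int_0^tK(s)^{1-p}\,\mu\cont(\d s)\quad\text{almost surely}.
\]
The limit is the same for the two estimators, although their pointwise asymptotic variances differ in general \cite{Overgaard}.
\end{example}

\section{Concluding remarks}

For $1<p<2$, a finite $p$th moment of $N(\infty)$ is necessary for the almost sure bound, whatever the counting process. For the bound $\E\|F_n-F\|_{[p]}=O(n^{(1-p)/p})$ it is necessary in the sense of Theorem~\ref{thm:sharp}(b): no weaker condition on the law of $N(\infty)$ is sufficient. A particular process may satisfy that bound without it. An example is a single jump at a deterministic time whose size has a tail of order $x^{-p}$.

We have no closed form for $\kappa_p$ when $1<p<2$. We have also not decided whether Theorems~\ref{thm:limit} and~\ref{thm:two} hold in the boundary case $p=2$, $\alpha=1$, where the upper bounds of Theorem~\ref{thm:ineq} and Proposition~\ref{prop:as} do hold. The range $p>2$, in which the empirical process has a Gaussian approximation in $p$-variation \cite{HD}, is not treated here.

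\appendix

\section{Approximation by elementary processes}\label{app:approx}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Since $\tn\cdot$ satisfies the triangle inequality up to a constant, we may approximate in stages. Replace $X$ by $X\indic{\|X\|_{p,\alpha}\le b}$ for large $b$ and rescale. We may thus assume $\|X\|_{p,\alpha}\le1$, which implies $\sum_t\Phi_\alpha(|\Delta X(t)|)\le1$.

Put $\beta=(\alpha-p+1)/p>0$. If $\|f\|_{p,\alpha}\le1$ and $\|f\|_\infty\le\delta/2$, then $v_{\Phi_{p-1}}(f)\le L(1/\delta)^{-p\beta}$. As $\Phi_{p-1}(x)=x^p$ for $x\ge1$, \eqref{eq:Phi} then gives
\begin{equation}\label{eq:interp}
 \|f\|_*\le L(1/\delta)^{-\beta}.
\end{equation}

Fix $\delta\in(0,1)$. Write $X=X'+R$, where $X'$ is the running sum of the jumps of $X$ of absolute size greater than $\delta$. There are at most $\delta^{-p}$ such jumps, each of absolute size at most $1$. For a function $f$, let $f_l(t)$ be the value of $f$ at the last finite point of $\pi_l$, see \eqref{eq:grid}, that does not exceed $t$. The jumps of $R$ are at most $\delta$ in absolute size, so compactness of $[0,\infty]$ gives
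\[
 \limsup_l\|R-R_l\|_\infty\le\delta.
\]
Moreover, $R-R_l=X-X_l-(X'-X'_l)$ and $\|X_l\|_{p,\alpha}\le1$. For each path and all large $l$, the jumps of $X'$ lie in different cells of $\pi_l$. Then $X'-X'_l$ equals $\Delta X'(s)$ on one interval, possibly empty, for each jump time $s$, and it vanishes elsewhere. In a partition, each such interval contains an endpoint of at most two nonzero increments. By \eqref{eq:Phi},
\[
 v_{\Phi_\alpha}(X'-X'_l)\le4\sum_s\Phi_\alpha(|\Delta X(s)|)\le4.
\]
Thus $\limsup_l\|R-R_l\|_{p,\alpha}\le C$, with $C$ independent of $\delta$. Applying \eqref{eq:interp} to a fixed small multiple of $R-R_l$ gives $\limsup_l\|R-R_l\|_*\le CL(1/\delta)^{-\beta}$. For fixed $\delta$, $\|R-R_l\|_*$ is bounded by a constant, since $v_1(X'-X'_l)\le2\delta^{-p}$. Fatou's lemma yields
\[
 \limsup_l\tn{R-R_l}\le CL(1/\delta)^{-\beta}.
\]

Next enumerate $D$, and construct a step process $\hat X^l$ from $X'$ as follows. Keep the jumps at the first $l$ points of $D$, and delete the other jumps in $D$. Round the jumps outside $D$ towards zero to multiples of $1/l$, and delete all of them if two lie in the same cell of $\pi_l$. Then $v_1(X'-\hat X^l)$ is at most $\delta^{-p}$ and tends to $0$, so $\tn{X'-\hat X^l}\to0$.

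The process $R_l+\hat X^l$ is elementary for the partition formed by $\pi_l$ and the first $l$ points of $D$. It is arbitrarily close to $X$ in $\tn\cdot$ if first $\delta$ is small and then $l$ is large.
\end{proof}

\section{Almost sure estimates}\label{app:as}

The first proof follows the truncation and martingale arguments of de Acosta \cite{dA81,dA83}. The martingale decomposition of a norm goes back to Yurinskii.

\begin{proof}[Proof of Proposition~\ref{prop:as}]
Let $\zeta=\|X\|_*$ and $\zeta_i=\|X_i\|_*$, and assume by scaling that $\E\zeta^p=1$. Put $c_n=n^{1/p}$ if $p<2$ and $c_n=(n/L(n))^{1/2}$ if $p=2$. In both cases $c_n$ increases and $\sum_{i\le n}1/a_i\le Cc_n^{p-1}$. Therefore
\[
 \sum_ia_i^{-1}\E\big(\zeta\indic{\zeta>c_i}\big)\le C\E\zeta^p<\infty.
\]
Let $X_i'=X_i\indic{\zeta_i\le c_i}$ and $S_n'=\sum_{i\le n}(X_i'-\E X_i')$. By Kronecker's lemma, $\|S_n-S_n'\|_{(p)}=o(a_n)$ almost surely.

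Let $M_n=\max_{j\le n}\|S_j'\|_{(p)}$. Doob's inequality and Theorem~\ref{thm:ineq} give $\E M_n\le Ca_n$. Let $d_1,\dots,d_n$ be the martingale differences of $M_n$ obtained by revealing $X_1,\dots,X_n$ in turn. By independence and the triangle inequality,
\[
 |d_i|\le\|X_i'\|_*+\E\|X_i'\|_*\le2c_n.
\]
The conditional variances of the $d_i$ thus sum to at most $s_n^2=4n\E(\zeta^2\indic{\zeta\le c_n})$.

If $p<2$, Chebyshev's inequality gives
\[
 \P(M_n-\E M_n>a_n)\le4n^{1-2/p}\E\big(\zeta^2\indic{\zeta^p\le n}\big),
\]
and the sum of the right side over $n=2^k$ is at most $C\E\zeta^p$. If $p=2$, then $s_n^2\le4n$ and $c_na_n=\sqrt2\,n$. Freedman's inequality \cite{Freedman} gives
\[
 \P(M_n-\E M_n>y)\le\exp\Big(-\frac{y^2}{2(s_n^2+2c_ny)}\Big).
\]
For $y=8a_n$ this is at most $e^{-2L(n)}$, which is again summable over $n=2^k$. In both cases $\limsup_kM_{2^k}/a_{2^k}\le C$ almost surely. The claim follows since $a_{2n}\le Ca_n$ and $\|\cdot\|_{[p]}\le2\|\cdot\|_{(p)}$.
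\end{proof}

The second estimate uses Talagrand's inequality in the form given by Massart \cite[Theorem 4]{Massart}. Let $X_1,\dots,X_n$ be independent copies of $X$, and let $\mathcal G$ be a countable class of functions with $|\phi(X)|\le b$ and $\Var\phi(X)\le\sigma^2$. Put $W=\sup_{\phi\in\mathcal G}|\sum_i(\phi(X_i)-\E\phi(X))|$. Then, for all $\varepsilon,x>0$,
\begin{equation}\label{eq:tal}
 \P\big(|W-\E W|>\varepsilon\E W+C\sigma\sqrt{nx}+C_\varepsilon bx\big)\le2e^{-x},
\end{equation}
where $C$ is absolute and $C_\varepsilon$ depends only on $\varepsilon$.

\begin{lemma}\label{lem:conc}
Let $p=2$ and let $X$ be elementary. Let $\|f\|=\sup_{\phi\in\mathcal G}|\phi(f)|$, where $\mathcal G$ is a countable set of finite linear combinations of increments, and suppose that $\|f\|\le\|f\|_{(2)}$ for all $f$. If $\E\|S_n\|/a_n\to\beta$ and $\Var\phi(X)\le\sigma^2$ for all $\phi\in\mathcal G$, then
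\[
 \limsup_n\Big|\frac{\|S_n\|}{a_n}-\beta\Big|\le C\sigma\quad\text{almost surely},
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Fix $r\in(1,2)$ and put $n_k=\lfloor r^k\rfloor$, so that $\sum_ke^{-2L(n_k)}<\infty$. Apply \eqref{eq:tal} with $n=n_k$ and $x=2L(n_k)$, use the Borel--Cantelli lemma, and let $\varepsilon\to0$. This proves the claim along $(n_k)$.

Put
\[
 M_k=\max_{n_k\le n\le n_{k+1}}\|S_n-S_{n_k}\|_{(2)},\qquad y_k=\big((n_{k+1}-n_k)L(n_{k+1})\big)^{1/2}.
\]
Doob's inequality and Theorem~\ref{thm:ineq} give $\E M_k\le C_Xy_k$, where $C_X$ depends only on the law of $X$. After enlarging $C_X$, the bounded differences inequality gives $\P(M_k>2C_Xy_k)\le e^{-2L(n_{k+1})}$. Hence $\limsup_kM_k/a_{n_k}\le2C_X\sqrt{r-1}$ almost surely. Since $a_{n_{k+1}}/a_{n_k}\to\sqrt r$, letting $r\downarrow1$ along a sequence completes the proof.
\end{proof}

\begin{thebibliography}{99}

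\bibitem{dA81} A. de Acosta. Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. \emph{Ann. Probab.} 9 (1981), 157--161.

\bibitem{dA83} A. de Acosta. A new proof of the Hartman--Wintner law of the iterated logarithm. \emph{Ann. Probab.} 11 (1983), 270--276.

\bibitem{BW} A. Basse-O'Connor and M. Weber. On the $\Phi$-variation of stochastic processes with exponential moments. arXiv:1507.00605, 2015.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Bretagnolle} J. Bretagnolle. $p$-variation de fonctions al\'eatoires. In \emph{S\'eminaire de Probabilit\'es VI}, Lecture Notes in Math. 258, 51--71. Springer, 1972.

\bibitem{Dudley} R. M. Dudley. Empirical processes and $p$-variation. In \emph{Festschrift for Lucien Le Cam}, 219--233. Springer, 1997.

\bibitem{DN} R. M. Dudley and R. Norvai\v{s}a. \emph{Concrete Functional Calculus}. Springer, 2011.

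\bibitem{Freedman} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3 (1975), 100--118.

\bibitem{HD} Y.-C. Huang and R. M. Dudley. Speed of convergence of classical empirical processes in $p$-variation norm. \emph{Ann. Probab.} 29 (2001), 1625--1636.

\bibitem{JM} N. C. Jain and D. Monrad. Gaussian measures in $B_p$. \emph{Ann. Probab.} 11 (1983), 46--57.

\bibitem{LL2012} A. Lewko and M. Lewko. Estimates for the square variation of partial sums of Fourier series and their rearrangements. \emph{J. Funct. Anal.} 262 (2012), 2561--2607.

\bibitem{LL2015} A. Lewko and M. Lewko. An exact asymptotic for the square variation of partial sum processes. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 51 (2015). arXiv:1106.0783.

\bibitem{Massart} P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. \emph{Ann. Probab.} 28 (2000), 863--884.

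\bibitem{Overgaard} M. Overgaard. Counting processes in $p$-variation with applications to recurrent events. arXiv:1903.04296, 2019.

\bibitem{PX} G. Pisier and Q. Xu. Random series in the real interpolation spaces between the spaces $v_p$. In \emph{Geometrical Aspects of Functional Analysis}, Lecture Notes in Math. 1267, 185--209. Springer, 1987.

\bibitem{Qian} J. Qian. The $p$-variation of partial sum processes and the empirical process. \emph{Ann. Probab.} 26 (1998), 1370--1383.

\bibitem{Strassen} V. Strassen. A converse to the law of the iterated logarithm. \emph{Z. Wahrsch. Verw. Gebiete} 4 (1966), 265--268.

\bibitem{Taylor} S. J. Taylor. Exact asymptotic estimates of Brownian path variation. \emph{Duke Math. J.} 39 (1972), 219--241.

\end{thebibliography}

\end{document}
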